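\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\Sm}{\mathsf{S}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\one}{\mathbf{1}}

\title{Constrained Max-Min Reinforcement Learning with a Critic\\ Realizable at Every Weight: Resets Are Necessary and Sufficient}
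\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Algorithms for constrained max-min reinforcement learning fit an entropy-regularized critic while they adjust a weight vector. We ask whether it is enough for $d$ known features to represent this critic exactly at every weight vector and every temperature. The answer depends on whether the learner can return to states it has visited. From trajectories alone, no algorithm has sample complexity polynomial in $d$, the effective horizon $H$, the number of actions $|\cA|$ and $1/\epsilon$. Some instances with $d=O(H^5)$ and $\log|\cA|=O(H^4)$ require $H^{\Omega(H)}$ episodes. These bounds hold even when the span of the features contains a subspace closed under all hard and soft Bellman operators. Thus adding redundant features to a Bellman-complete representation can make exploration intractable. With resets, the realizability hypothesis gives a polynomial-time algorithm that uses $\widetilde O(\epsilon^{-2})$ queries, up to factors polynomial in $d$, $H$, $\log|\cA|$ and the number of objectives and constraints. It needs no completeness or coverage condition.
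\end{abstract}

\section{Introduction}

Multi-objective reinforcement learning (MORL) concerns decisions that are judged by several returns at once. When these returns belong to different users, a natural goal is to maximize the smallest of them while other returns stay above given thresholds. \citet{park26} reduce this constrained max-min problem to a convex program over a weight vector. Their algorithm computes the entropy-regularized, or soft, optimal action-value function at the current weights and then moves the weights along a gradient obtained from it.

Their convergence theorem assumes that this critic is uniformly accurate. In a large state space it must be fitted from sampled trajectories, and they leave open what can be guaranteed in that case \citep[Appendix I]{park26}. The natural hypothesis is that the critic is well specified wherever the algorithm might use it, that is, at every weight vector and every temperature. We call this \emph{realizability across weights} and study it for linear critics.

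The hypothesis lies between two that are well understood. Linear realizability of one optimal action-value function is too weak for efficient learning \citep{weisz21,wang21}. Linear realizability of the action values of all policies is enough, even without a simulator \citep{weisz23}. There is reason to expect realizability across weights to resemble the second. By the gradient formula of \citet{park26}, it makes the vector action values of every soft-optimal policy linear. It also provides a continuous path of representable tasks from a trivial one to the target. Moreover, the known hard instances control only the largest action value at each state, whereas soft values depend on all of them.

We show that the hypothesis nevertheless fails to make learning from trajectories tractable, and that it succeeds once visited states can be revisited. Our contributions are the following.

$\bullet$ \textbf{Impossibility without resets} (Theorem~\ref{thm:lower}). Under exact realizability across weights, learning from trajectories can take $H^{\Omega(H)}$ episodes with $d$ and $\log|\cA|$ polynomial in $H$. A second construction excludes every bound polynomial in $d$, $H$, $|\cA|$ and $1/\epsilon$. This is our main result.

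$\bullet$ \textbf{Completeness of an unknown subspace is not enough.} In both constructions the feature span contains a subspace closed under every hard and soft Bellman operator. The tool is an exact identity that balances the entire multiset of action values at a state (Lemma~\ref{lem:balance}).

$\bullet$ \textbf{A polynomial algorithm with resets} (Theorem~\ref{thm:upper}). We solve the constrained max-min problem at the rate $\epsilon^{-2}$, with no dependence on the number of states. The closest earlier guarantee treats one objective and one constraint, assumes realizability for all policies, and has rate $\epsilon^{-3}$ \citep{tian24}.

\section{Background}

A multi-objective Markov decision process (MOMDP) has finite state and action sets $\cS$ and $\cA$, a transition kernel $P$, an initial distribution $\mu_0$ and a discount factor $\gamma\in[0,1)$. There are $K\ge1$ objectives and $L\ge0$ constraints. We write
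\[
m=K+L,\qquad H=\frac1{1-\gamma},\qquad \Gamma=\log(e|\cA|),
\]
and $\Delta^m$ for the probability simplex in $\R^m$. Each step yields a reward vector in $[0,1]^m$ with mean $r(s,a)$. A policy $\pi$ has expected discounted return $J(\pi)\in[0,H]^m$ and vector action values $Q^\pi(s,a)\in[0,H]^m$. The problem is
\begin{equation}\label{eq:problem}
\OPT=\max_\pi\ \min_{1\le k\le K}J_k(\pi)\quad\text{subject to}\quad J_{K+l}(\pi)\ge C^{(l)},\quad l=1,\dots,L,
\end{equation}
where $C^{(l)}\in[0,H]$. We assume it is feasible. An \emph{$\epsilon$-solution} is a policy with $\min_{k\le K}J_k\ge\OPT-\epsilon$ that violates no constraint by more than $\epsilon$. Mixtures, which draw one policy at the start of an episode, are allowed.

For $f:\cS\times\cA\to\R$ and a temperature $\beta>0$, let
\[
(\Sm_\beta f)(s)=\beta\log\Big(\frac1{|\cA|}\sum_a e^{f(s,a)/\beta}\Big),\qquad (\Sm_0f)(s)=\max_af(s,a).
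\]
For a weight vector $z\in\R^m$, the \emph{critic} $Q_{z,\beta}$ is the unique solution of
\begin{equation}\label{eq:bellman}
Q_{z,\beta}=z^\top r+\gamma P\,\Sm_\beta Q_{z,\beta}.
\end{equation}
For $\beta>0$, the policy $\pi_{z,\beta}=\mathrm{softmax}(Q_{z,\beta}/\beta)$ maximizes the regularized return
\begin{equation}\label{eq:regreturn}
\E_\pi\sum_{t\ge0}\gamma^t\big[z^\top r(s_t,a_t)-\beta\,\KL(\pi(\cdot|s_t)\,\|\,\mathrm{Unif})\big].
\end{equation}
In the notation of \citet{park26}, $z=(w,u)$. Their critic differs from ours by an additive constant.

The learner has features $\phi(s,a)\in\R^d$ with $\|\phi(s,a)\|_2\le1$, spanning $\cF=\{\phi^\top\psi:\psi\in\R^d\}$. We compare two forms of access.

\textbf{Trajectory access.} An episode starts from $\mu_0$, and the learner acts for as long as it likes before starting another.

\textbf{Reset access.} The learner may also sample a reward and a next state for any action at any state it has already seen. This is often called local access.

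Our algorithm needs features only at the states it sees. Our lower bounds hold even if the whole feature map is known in advance.

\section{Realizability Across Weights}

\subsection{Theoretical Foundation}

\begin{assumption}\label{ass}
There are known $B\ge1$ and $\xi\ge0$ such that, for every $z\in\Delta^m$ and $\beta>0$, some $\psi$ with $\|\psi\|_2\le B$ satisfies $\|\phi^\top\psi-Q_{z,\beta}\|_\infty\le\xi$.
\end{assumption}

Since $Q_{tz,t\beta}=tQ_{z,\beta}$ for $t>0$, varying the temperature is the same as varying the scale of the weights. We call a linear subspace $\cU\subseteq\cF$ \emph{complete} if it contains the constants and the coordinates of $r$, and if $P\,\Sm_\beta f\in\cU$ for all $f\in\cU$ and $\beta\ge0$.

\begin{proposition}\label{prop:sufficient}
\begin{enumerate}
\item[(i)] Suppose that, for all $z\in\Delta^m$ and $\beta>0$, each coordinate of $Q^{\pi_{z,\beta}}$ is uniformly within $\xi$ of some $\phi^\top\psi$ with $\|\psi\|_2\le B$. Then Assumption~\ref{ass} holds with the same $B$ and $\xi$.
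\item[(ii)] If $\cF$ has a complete subspace $\cU$, then $Q_{z,\beta}\in\cU$ for all $z\in\R^m$ and $\beta\ge0$. For $\beta>0$, the coordinates of $Q^{\pi_{z,\beta}}$ also lie in $\cU$.
\item[(iii)] If $Q_{z,\beta}\in\cF$ for all $z\in\Delta^K\times\R_+^L$ and all $\beta$ in some nonempty open interval of positive temperatures, then $Q_{z,\beta}\in\cF$ for all $z\in\R^m$ and $\beta>0$.
\end{enumerate}
In cases (ii) and (iii), Assumption~\ref{ass} holds with $\xi=0$ and $B=dH$ after a change of coordinates that depends only on $\phi$. (Proof: See Appendix~\ref{app:sufficient}.)
\end{proposition}

By part (i), the assumption follows from all-policy realizability. By part (iii), it holds whenever the critic of \citet{park26} is well specified on their weight domain for a small range of temperatures, provided $\cF$ contains the constants.

The algorithm relies on a known effect of regularization: an error in the critic causes only a second-order loss in value. Let $Q^\pi_{z,\beta}(s,a)$ be the regularized return \eqref{eq:regreturn} started from $(s,a)$, with the penalty at time zero omitted.

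\begin{lemma}\label{lem:soft}
Let $z\in\Delta^m$ and $\beta,\beta'>0$. Then $0\le Q_{z,\beta}\le H$ and $\|Q_{z,\beta}-Q_{z,\beta'}\|_\infty\le H\Gamma|\beta-\beta'|$. If $\|f-Q_{z,\beta}\|_\infty\le e_0$ and $\pi=\mathrm{softmax}(f/\beta)$, then
\[
0\le Q_{z,\beta}-Q^\pi_{z,\beta}\le\frac{He_0^2}{2\beta},
\]
and $\pi$ maximizes \eqref{eq:regreturn} up to the same error. (Proof: See Appendix~\ref{app:soft}.)
\end{lemma}

\subsection{Algorithm and Convergence Analysis}

Regression on a set of $D$ spanning state--action pairs can magnify errors by $\sqrt D$. By Lemma~\ref{lem:soft}, this is harmless when the error is well below $\beta/(H\sqrt D)$. The zero function is that accurate at a high temperature, and slow cooling preserves the accuracy.

Algorithm~\ref{alg} implements this for one weight vector. It keeps a \emph{core set} $\cC$ of visited pairs, initially empty and shared between calls, and the matrix $\Lambda=\lambda I+\sum_{x\in\cC}\phi(x)\phi(x)^\top$. A pair $x$ is \emph{covered} if $\phi(x)^\top\Lambda^{-1}\phi(x)\le1$. A state is covered if all its pairs are. An outer cutting-plane method chooses the weights and mixes the returned policies. All parameters are given in Appendix~\ref{app:upper}.

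\begin{algorithm}[ht]
\caption{Annealed critic for a weight vector $z\in\Delta^m$}\label{alg}
\begin{algorithmic}[1]
\STATE Fix temperatures $\beta_0>\dots>\beta_I$ and set $f_0=0$.
\FOR{$j=1,\dots,I$}
\STATE Let $\pi_j=\mathrm{softmax}(f_{j-1}/\beta_j)$.
\STATE For each $x\in\cC$, estimate $Q^{\pi_j}_{z,\beta_j}(x)$ by the mean $Y_x$ of truncated rollouts from $x$.
\STATE Set $f_j=\phi^\top\Lambda^{-1}\sum_{x\in\cC}\phi(x)Y_x$.
\ENDFOR
\STATE Let $\pi=\mathrm{softmax}(f_I/\beta_I)$. Estimate $J(\pi)$ by the mean $\widehat J$ of truncated rollouts from $\mu_0$.
\STATE \textbf{return} $(\pi,\widehat J)$.
\end{algorithmic}
Whenever a rollout reaches an uncovered state, add one of its uncovered pairs to $\cC$ and go to line 1.
\end{algorithm}

Below, $\widetilde O$ hides logarithms of $d,H,m,B,\Gamma,1/\epsilon$ and $1/\delta$.

\begin{theorem}\label{thm:upper}
Let $0<\epsilon\le H$ and $0<\delta<1$. There is an explicit $D=\widetilde O(d)$ with the following property. If Assumption~\ref{ass} holds with $\xi\le\epsilon/(2304DH^2\Gamma)$, then an algorithm with reset access returns an $\epsilon$-solution of \eqref{eq:problem} with probability at least $1-\delta$, using
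\[
\widetilde O\big((m^2+d)\,d^{7/2}H^9\Gamma^3\,\epsilon^{-2}\big)
\]
queries. Its running time is polynomial in this number and $|\cA|$. (Proof: See Appendix~\ref{app:upper}.)
\end{theorem}

The rate $\epsilon^{-2}$ is unavoidable already for two-armed bandits. Exact feasibility follows if some policy satisfies every constraint with a known margin $\zeta\in(0,H]$. Raise each threshold by $\epsilon'=\epsilon\zeta/(2H)$ and apply the theorem at accuracy $\epsilon'$. Mixing an optimal policy with a fraction $\epsilon'/\zeta$ of the strictly feasible one shows that $\OPT$ drops by at most $\epsilon/2$.

\subsection{Lower Bounds without Resets}

A \emph{family} is a finite set of MOMDPs that differ only in their transition kernels. The learner knows the family, including the features and the rewards.

\begin{theorem}\label{thm:lower}
There are families as follows. In every member, $\cF$ has a complete subspace and Assumption~\ref{ass} holds with $\xi=0$ and $B=dH$.
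\begin{enumerate}
\item[(a)] For every integer $k\ge2$, there is a family with $K=2$, $L=0$, $H=2k$, $d=O(k^5)$ and $\log|\cA|=O(k^4)$. For every learner with trajectory access and at most $k^k$ episodes, there is a member on which it returns an $H/8$-solution with probability at most $1/10$.
\item[(b)] For every $c>0$, there are arbitrarily large $N$ and a family with $K=1$, $L=0$ and $d,H,|\cA|\le N$. For every learner with trajectory access and at most $N^c$ episodes, there is a member on which it returns a $1$-solution with probability at most $1/10$.
\end{enumerate}
(Proof: See Appendix~\ref{app:lower}.)
\end{theorem}

Duplicating objectives and adding slack constraints extends both parts to larger $K$ and $L$. In part (a), the sum of the two returns is the same for all policies, so only the fairness requirement is difficult. With resets, Theorem~\ref{thm:upper} solves the same instances in $\mathrm{poly}(k)$ queries.

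On these instances, $\cF$ contains every iterate of exact soft value iteration started from zero, under any schedule of weights and temperatures. This includes the critic iterates of Algorithm 1 of \citet{park26}. By Proposition~\ref{prop:sufficient}(ii), it also contains the vector action values in their Hessian formula.

\paragraph{Idea of the construction.}
An instance is indexed by a secret $\theta$, and a state carries a claim about $\theta$. Each action leads to a true claim with probability $\alpha(\theta)/M$, where the integer-valued function $\alpha$ lies in a space of low dimension. A true claim has one action with $\alpha(\theta)=M$, and finding it requires knowledge of $\theta$. An uninformed learner soon falls into a part of the state space that reveals nothing about the secret.

For soft values to be linear, we make the \emph{multiset} of values $\alpha(\theta)$ at a state depend only on whether its claim is true. The difficulty is that wrong guesses have values that vary with $\theta$. The next lemma cancels this variation exactly, using extra actions that stay below the top value. It encodes a multiset of integers as a polynomial in a formal variable $y$.

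Fix integers $1\le b\le M'<M$ and $\tau\ge1$, and functions $g_1,\dots,g_b:\Theta\to\{0,1\}$ on a finite set $\Theta$. A \emph{term} is a product of at most $\tau$ of the functions $g_i$ and $1-g_i$. A \emph{filler} is a function $t+e_1+\dots+e_j$, where $0\le j\le b$, the integer $t\ge0$ satisfies $t+j\le M'$, and each $e_i$ is a term or one minus a term. Define
\begin{equation}\label{eq:omega}
\omega(y)=y^M-\sum_{j<b}\binom Mj(y-1)^j .
\end{equation}

\begin{lemma}[Balancing]\label{lem:balance}
Let $\alpha$ be a sum of $M$ terms, with repetition allowed, that takes values in $\{0,\dots,M'\}\cup\{M\}$. There are fewer than $50^M$ fillers $\alpha_1,\alpha_2,\dots$ and a polynomial $\nu$ of degree at most $M'$, with nonnegative integer coefficients, such that
\[
y^{\alpha(\theta)}+\sum_iy^{\alpha_i(\theta)}=\nu(y)+\one[\alpha(\theta)=M]\,\omega(y)\qquad\text{for all }\theta\in\Theta .
\]
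(Proof: See Appendix~\ref{app:balance}.)
\end{lemma}

\section{Related Work}

\textbf{Max-min and Constrained RL} ~ \citet{park24} introduced an entropy-regularized weight formulation of max-min MORL. \citet{park26} added constraints and derived its gradient and Hessian. Critics intended to serve all weights at once appear in \citet{borsa19} and \citet{yang19}. For large state spaces, \citet{tian24} solve constrained MDPs with reset access under all-policy realizability. Our outer loop is a standard ellipsoid argument \citep{gls88}, and \citet{gladin23} have applied cutting planes to the dual of a regularized constrained MDP.

\textbf{Linear Realizability} ~ Exponential lower bounds for a single linear optimal action-value function are due to \citet{weisz21} and, with polynomially many actions, \citet{weisz22}. The closest predecessor of Theorem~\ref{thm:lower} is \citet{wang21}, who prove an online lower bound under an action gap. Together with \citet{li21}, it already separates trajectory access from reset access under that hypothesis. We borrow two ideas from these lower bounds: actions that guess a hidden codeword, and transitions that make informative late states hard to reach. Approximate indicators of the nodes of a tree appear in \citet{du20}. The new ingredients here are the balancing identity and the recursion over claims, which give exact closure under all soft Bellman operators.

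In the episodic setting, Bellman completeness of the \emph{whole} feature span permits sample-efficient online learning \citep{zanette20}. It is well known that adding features can destroy completeness. Theorem~\ref{thm:lower} shows that this can destroy polynomial learnability itself, for every algorithm.

\textbf{Regularization and Resets} ~ The second-order effect in Lemma~\ref{lem:soft} is used for planning by \citet{grill19}. \citet{foster25} use regularization and resets to control error amplification for linear soft values in a finite-horizon setting. The closest predecessor of Algorithm~\ref{alg} is \citet{vdl26}, who anneal the temperature in offline soft fitted $Q$-iteration. Their analysis avoids Bellman completeness under approximate realizability along the temperature path, given covering data and estimated occupancy ratios. We combine their annealing idea with Monte Carlo evaluation on a core set \citep{lattimore20} and the restart argument of \citet{yin22}. This removes the need for covering data when resets are available.

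\section{Conclusion}

A linear critic that is well specified at every weight and temperature makes constrained max-min MORL polynomially solvable with resets. With trajectories alone, no polynomial guarantee follows from this hypothesis, or even from the existence of a Bellman-complete subspace. A theory of trajectory-based max-min algorithms with function approximation must therefore assume more. Appendix~\ref{app:limits} describes what remains open.

\appendix

\section{Proof of the Sufficient Conditions}\label{app:sufficient}

Theorem 3.3 of \citet{park26} states that, in a finite MOMDP with $\beta>0$, the soft optimal state value is differentiable in $z$ and its gradient is the unregularized vector value of $\pi_{z,\beta}$. Substituting this in \eqref{eq:bellman} gives
\begin{equation}\label{eq:gradient}
\nabla_zQ_{z,\beta}=Q^{\pi_{z,\beta}}.
\end{equation}

(i) We have $Q_{0,\beta}=0$ and $\pi_{tz,\beta}=\pi_{z,\beta/t}$ for $t>0$. Hence $Q_{z,\beta}=\int_0^1z^\top Q^{\pi_{z,\beta/t}}\,dt$. The functions within distance $\xi$ of $\{\phi^\top\psi:\|\psi\|_2\le B\}$ form a closed convex set. It contains the integrand, so it contains the integral.

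(ii) Value iteration from zero stays in $\cU$ and converges to $Q_{z,\beta}$. A finite-dimensional subspace is closed, so it contains this limit and the derivatives \eqref{eq:gradient}.

(iii) The map $(z,f)\mapsto f-z^\top r-\gamma P\,\Sm_1f$ is real analytic. Its derivative in $f$ is the identity minus $\gamma$ times a stochastic matrix, and so is invertible. By the analytic implicit function theorem, $z\mapsto Q_{z,1}$ is analytic on $\R^m$. The ratios $z/\beta$ in the hypothesis fill a set with nonempty interior. On that set, every linear functional that vanishes on $\cF$ vanishes on $Q_{\cdot,1}$. By analyticity it does so on all of $\R^m$. Scaling gives every $\beta>0$.

For the last statement, remove dependent coordinates and choose $d$ feature vectors with the largest absolute determinant. By Cramer's rule, every feature vector has coordinates in $[-1,1]$ in this basis. The coefficients of any $f\in\cF$ are then its values at the $d$ chosen pairs. After dividing the features by $\sqrt d$, we have $\|\phi\|_2\le1$ and $\|\psi\|_2\le d\|f\|_\infty$. Finally, $\|Q_{z,\beta}\|_\infty\le H$ for $z\in\Delta^m$. \qed

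\section{Proof of the Second-Order Bound}\label{app:soft}

The number $(\Sm_\beta f)(s)$ lies between the minimum and the maximum of $f(s,\cdot)$. This gives $0\le Q_{z,\beta}\le H$. For every distribution $p$ on $\cA$,
\begin{equation}\label{eq:variational}
(\Sm_\beta f)(s)=\langle p,f(s,\cdot)\rangle-\beta\KL(p\,\|\,\mathrm{Unif})+\beta\KL\big(p\,\|\,\mathrm{softmax}(f(s,\cdot)/\beta)\big).
\end{equation}
Thus $(\Sm_\beta f)(s)$ is the maximum over $p$ of the first two terms. It follows that $|\Sm_\beta f-\Sm_{\beta'}f|\le|\beta-\beta'|\log|\cA|$. The bound in $\beta$ follows because \eqref{eq:bellman} is the fixed-point equation of a $\gamma$-contraction.

Apply \eqref{eq:variational} to $Q_{z,\beta}$ with $p=\pi(\cdot|s)$ and unroll \eqref{eq:bellman}. This gives
\[
(Q_{z,\beta}-Q^\pi_{z,\beta})(s,a)=\beta\,\E_\pi\Big[\sum_{t\ge1}\gamma^t\KL\big(\pi(\cdot|s_t)\,\|\,\pi_{z,\beta}(\cdot|s_t)\big)\,\Big|\,s_0=s,\ a_0=a\Big].
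\]
The loss in \eqref{eq:regreturn} is the same expression with the sum starting at $t=0$ and $s_0\sim\mu_0$. At a fixed state, put $X=(Q_{z,\beta}-f)(s,\cdot)/\beta$, so that $|X|\le e_0/\beta$. The divergence equals $\log\E_\pi e^X-\E_\pi X$, which is at most $e_0^2/(2\beta^2)$ by Hoeffding's lemma. Summing over $t$ proves both claims. \qed

\section{Proof of the Upper Bound}\label{app:upper}

\subsection{Parameters}

Set
\[
\eta=\frac\epsilon4,\qquad\beta_*=\frac{\eta}{4H\Gamma},\qquad\kappa=\frac1{18H\sqrt D},\qquad\lambda=\Big(\frac{\kappa\beta_*}{4B}\Big)^2.
\]
Here $D$ is the least positive integer with $2^D>(1+D/\lambda)^d$, where $\lambda$ depends on $D$ as displayed. Then $D=\widetilde O(d)$, and the hypothesis on $\xi$ reads $\xi\le\kappa\beta_*/(8\sqrt D)$.

Adding an uncovered pair more than doubles $\det\Lambda$. The determinant starts at $\lambda^d$ and is at most $(\lambda+|\cC|)^d$. Hence $|\cC|<D$ at all times, and there are fewer than $D$ restarts over all calls.

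Let $\beta_j=\beta_*(1+\kappa/(H\Gamma))^{I-j}$, where $I$ is the least integer for which $\beta_0\ge H/\kappa$. Then $I=\widetilde O(H^2\Gamma\sqrt D)$. Write $Q_j=Q_{z,\beta_j}$. Lemma~\ref{lem:soft} gives
\begin{equation}\label{eq:path}
\|Q_0\|_\infty\le\kappa\beta_0,\qquad\|Q_{j-1}-Q_j\|_\infty\le\kappa\beta_j,\qquad\beta_{j-1}\le2\beta_j .
\end{equation}

Put $\varrho=8H\sqrt D/(\kappa\beta_*)$ and let $\delta'>0$. Each mean uses $O(\varrho^2\log(IDm/\delta'))$ fresh rollouts of length $\lceil H\log(2\varrho)\rceil$. At stage $j$, returns lie in an interval that contains zero and has length at most $H(1+\beta_j\Gamma)\le2H\beta_j/\beta_*$. By Hoeffding's inequality, the sampling and truncation errors together are at most
\begin{equation}\label{eq:sampling}
\frac{2H\beta_j}{\beta_*\varrho}=\frac{\kappa\beta_j}{4\sqrt D},
\end{equation}
except with probability $\delta'/(ID+2m)$ for each mean. The corresponding error in a coordinate of $\widehat J$ is at most $H/\varrho\le\eta/4$.

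\subsection{One Weight Vector}

A \emph{pass} is a run of Algorithm~\ref{alg} from line 1 until it restarts or returns.

\begin{lemma}\label{lem:oracle}
Condition on the history before a pass. With probability at least $1-\delta'$, the pass either restarts or returns $(\pi,\widehat J)$ with
\begin{equation}\label{eq:oracle}
\|\widehat J-J(\pi)\|_\infty\le\eta,\qquad z^\top\widehat J\ge\max_{\pi'}z^\top J(\pi')-\eta .
\end{equation}
\end{lemma}

\begin{proof}
The core set is fixed during a pass. Consider an ideal pass that never restarts. At an uncovered state it uses $\pi_{z,\beta_j}$ in stage $j$, both for acting and for the penalty, and it uses $\pi_{z,\beta_*}$ in line 7. Under common randomness, a real pass that returns coincides with the ideal pass.

Suppose that every mean in the ideal pass meets its error bound. We show by induction that
\begin{equation}\label{eq:invariant}
|f_j(x)-Q_j(x)|\le\kappa\beta_j\qquad\text{for every covered pair }x.
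\end{equation}
The case $j=0$ follows from \eqref{eq:path}. For $j\ge1$, the ideal policy is the softmax of the function that equals $f_{j-1}$ at covered states and $Q_j$ elsewhere. By \eqref{eq:path} and the induction hypothesis, this function is uniformly within $3\kappa\beta_j$ of $Q_j$. By Lemma~\ref{lem:soft}, the policy's regularized action values are within $\frac92H\kappa^2\beta_j=\kappa\beta_j/(4\sqrt D)$ of $Q_j$.

Take $\psi$ for $Q_j$ from Assumption~\ref{ass}. With \eqref{eq:sampling}, the residuals $\varepsilon_{x'}=Y_{x'}-\phi(x')^\top\psi$ satisfy $|\varepsilon_{x'}|\le\kappa\beta_j/(2\sqrt D)+\xi$ for $x'\in\cC$. Moreover,
\[
f_j(x)-\phi(x)^\top\psi=\sum_{x'\in\cC}\phi(x)^\top\Lambda^{-1}\phi(x')\,\varepsilon_{x'}-\lambda\phi(x)^\top\Lambda^{-1}\psi .
\]
For covered $x$, we have $\sum_{x'}(\phi(x)^\top\Lambda^{-1}\phi(x'))^2\le1$, and the last term is at most $\sqrt\lambda B$ in absolute value. Cauchy--Schwarz gives
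\[
|f_j(x)-Q_j(x)|\le\frac{\kappa\beta_j}2+\sqrt D\,\xi+\sqrt\lambda B+\xi\le\kappa\beta_j .
\]
This proves \eqref{eq:invariant}.

Let $\tilde\pi$ be the ideal policy in line 7. The total penalty in \eqref{eq:regreturn} lies between $0$ and $\beta_*H\log|\cA|$. So \eqref{eq:invariant} and Lemma~\ref{lem:soft} give
\[
z^\top J(\tilde\pi)\ge\max_{\pi'}z^\top J(\pi')-\beta_*H\log|\cA|-\tfrac12H\kappa^2\beta_*\ge\max_{\pi'}z^\top J(\pi')-\eta/4 .
\]
Since $\|\widehat J-J(\tilde\pi)\|_\infty\le\eta/4$, the second inequality of \eqref{eq:oracle} holds.

For the first, consider a second ideal pass whose rollouts in line 7 follow $\pi$ itself at uncovered states. A real pass that returns coincides with this one too, and its means estimate $J(\pi)$ to within $\eta/4$. A union bound over at most $ID+2m$ means completes the proof.
\end{proof}

\subsection{Choosing the Weights}

Assume that all calls satisfy \eqref{eq:oracle}. If $m=1$, one call suffices. Otherwise, for $t\in[0,H]$ put $v=(t,\dots,t,C^{(1)},\dots,C^{(L)})$. We give a test that either proves $t>\OPT$ or finds a mixture with $J\ge v-3\eta\one$.

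Run the central-cut ellipsoid method in the affine hull of $\Delta^m$, starting from the unit ball around the barycenter. If the center $z$ lies outside $\Delta^m$, cut parallel to a violated facet. Otherwise call Algorithm~\ref{alg} at $z$.
\begin{itemize}
\item If $z^\top(\widehat J-v)<-\eta$, then by \eqref{eq:oracle} no policy has $J\ge v$. Report $t>\OPT$.
\item Otherwise keep the half-space $\{z':z'^\top(\widehat J-v)\le z^\top(\widehat J-v)\}$. If this linear function is constant on $\Delta^m$, then $\widehat J\ge v-\eta\one$, and we return $\pi$ instead.
\end{itemize}

Each cut multiplies the volume by at most $e^{-1/(2m)}$, and $\Delta^m$ contains a ball of radius $1/m$. After $O(m^2\log(mH/\eta))$ cuts, the volume is less than that of $a\Delta^m$, where $a=\eta/(2H)$.

At that point some convex combination of the returned vectors $\widehat J^i$ is at least $v-2\eta\one$.\ If not, the minimax theorem gives $z^*\in\Delta^m$ with $z^{*\top}(\widehat J^i-v)<-2\eta$ for all $i$. The coordinates of $\widehat J^i-v$ lie in $[-H,H]$, so every $z'\in(1-a)z^*+a\Delta^m$ has $z'^\top(\widehat J^i-v)<-\eta$ for all $i$. No such point was ever cut, which contradicts the volume bound. A linear program finds the combination, and the corresponding mixture has $J\ge v-3\eta\one$.

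By feasibility, the test returns a mixture at $t=0$. Bisect $[0,H]$, keeping a lower endpoint at which a mixture was returned and an upper endpoint that is at least $\OPT$. Once the interval has length at most $\eta$, the mixture at its lower endpoint is a $4\eta$-solution.

There are $\widetilde O(m^2)$ calls and hence $\widetilde O(m^2+d)$ passes. Take $\delta'$ to be $\delta$ divided by this bound. Each pass uses $\widetilde O(ID\varrho^2H)=\widetilde O(d^{7/2}H^9\Gamma^3\epsilon^{-2})$ queries. Checking coverage and evaluating the softmax take $O(|\cA|d^2)$ operations per query. This proves Theorem~\ref{thm:upper}. \qed

\section{Proof of the Balancing Lemma}\label{app:balance}

Write $\alpha=c_1+\dots+c_M$ with terms $c_i$. Expanding $y^\alpha$ in powers of $y-1$ and using \eqref{eq:omega} gives
\begin{equation}\label{eq:expand}
y^\alpha-\one[\alpha=M]\,\omega(y)=\sum_{j<b}\binom\alpha j(y-1)^j+\one[\alpha\le M']\,(y-1)^bR_\alpha(y),
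\end{equation}
where $R_a(y)=\sum_{j=b}^a\binom aj(y-1)^{j-b}$. The polynomial $R_a$ is zero for $a<b$. Otherwise it has degree $a-b$ and integer coefficients whose absolute values sum to at most $3^M$.

For a Boolean value $g$, we have $(y-1)g=y^g-1$. The first sum in \eqref{eq:expand} therefore equals
\[
\sum_{S\subseteq\{1,\dots,M\},\ |S|<b}\ \prod_{i\in S}(y^{c_i}-1).
\]
For the second part, partition $\Theta$ by the values of $(g_1,\dots,g_b)$. Each cell has an indicator $e_1\cdots e_b$ with $e_i\in\{g_i,1-g_i\}$, and $\alpha$ is constant on it. A nonempty cell on which $\alpha=a\le M'$ contributes
\[
R_a(y)\prod_{i=1}^b(y^{e_i}-1).
\]

Expand all these products, and write each integer coefficient as a sum of copies of $1$ or $-1$. Every resulting exponent is a filler. In the first part this is because $|S|<b\le M'$. In the second it is because each power $y^t$ in $R_a$ has $t+b\le a\le M'$. We obtain two lists $\mathcal P$ and $\mathcal N$ of fillers with
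\begin{equation}\label{eq:signed}
y^\alpha+\sum_{\alpha'\in\mathcal N}y^{\alpha'}=\one[\alpha=M]\,\omega(y)+\sum_{\alpha'\in\mathcal P}y^{\alpha'},\qquad|\mathcal P|+|\mathcal N|\le2^b(2^M+2^b3^M).
\end{equation}

It remains to make the last sum independent of $\theta$. Given $\alpha'=t+e_1+\dots+e_j$ in $\mathcal P$, form the $2^j-1$ fillers obtained by replacing $e_i$ with $1-e_i$ for a nonempty set of indices. Their monomials, together with $y^{\alpha'}$, sum to
\[
y^t\prod_{i=1}^j(y^{e_i}+y^{1-e_i})=y^t(1+y)^j .
\]
Add these $2^j-1$ monomials to both sides of \eqref{eq:signed}, for every $\alpha'\in\mathcal P$. The last sum becomes a fixed polynomial $\nu$ with nonnegative integer coefficients and degree at most $M'$. The number of fillers on the left is at most $4^b(2^M+2^b3^M)\le2\cdot24^M<50^M$. \qed

\section{Proof of the Lower Bounds}\label{app:lower}

\subsection{From Claims to MOMDPs}

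Both families come from one construction. Its data are a finite set $\Theta$ of secrets, a linear space $\cV$ of functions on $\Theta$ that contains the constants, and positive integers $b\le M'<M$, $W$ and $T$. There is also a finite collection of \emph{open claims}. Each open claim names a subset of $\Theta$, and different claims may name the same subset. One of them, the initial claim, names $\Theta$. We impose two conditions, (C1) and (C2).

\medskip\noindent\textbf{(C1)} The set named by each open claim is the disjoint union of at most $W$ sets $\{\alpha=M\}$. Each such $\alpha$, called a \emph{peak}, satisfies the hypothesis of Lemma~\ref{lem:balance} for its own $g_1,\dots,g_b$. The peaks and their fillers belong to $\cV$.

\paragraph{Menus.}
For an open claim $F$, list all its peaks and their fillers. By Lemma~\ref{lem:balance} and disjointness, the list has generating polynomial $\nu_F(y)+\one[\theta\in F]\,\omega(y)$. Since $\omega(1)=0$, the number $\nu_F(1)$ is the length of the list, which is at most $N_0=W\cdot50^M$. We can therefore append constant functions until $\nu_F$ becomes
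\[
\nu_*(y)=N_0(1+y+\dots+y^{M'}).
\]
The resulting list is the \emph{menu} of $F$. It has $|\cA|=N_0(M'+1)$ entries.

We also define two menus of constant functions, with generating polynomials $\nu_*$ and $\nu_*+\omega$. The second exists because $\omega-y^M$ has degree less than $b$ and coefficients at most $3^M<N_0$ in absolute value.

\medskip\noindent\textbf{(C2)} Each menu entry $\alpha$ has a random \emph{successor} $F'$ whose law does not depend on the secret. The successor is either an open claim or a \emph{closed} set, and every closed set is $\emptyset$, $\Theta$ or a singleton. For every $\theta$, we have $\Pr[\theta\in F']=\alpha(\theta)/M$.

\medskip
The \emph{threshold rule} draws $t$ uniformly from $\{1,\dots,M\}$ and takes $F'=\{\alpha\ge t\}$. It satisfies the last requirement of (C2). The appended constants and the two constant menus use this rule, with closed successors.

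\paragraph{The MOMDP $\cM_\theta$.}
There is a state $(h,F)$ for each open claim $F$ and each level $0\le h<T$. There are also \emph{settled} states $(h,0)$ and $(h,1)$ for $1\le h\le T$. The states $\bot=(T,0)$ and $\top=(T,1)$ are absorbing. Episodes start at the state $s_0$ that holds the initial claim at level $0$.

The actions at $(h,F)$ index the menu of $F$. For $h<T$, the actions at $(h,0)$ and $(h,1)$ index the constant menus with polynomials $\nu_*$ and $\nu_*+\omega$, respectively. Write $\alpha_{s,a}$ for the entry of action $a$ at state $s$. Taking this action draws its successor $F'$. If $F'$ is open and $h+1<T$, the next state is $(h+1,F')$. Otherwise it is $(h+1,\one[\theta\in F'])$. Each reward coordinate will be $\one_\top$ or $\one_\bot$.

The \emph{truth value} $\chi(s)$ is $\one[\theta\in F]$ at $(h,F)$ and $i$ at $(h,i)$. At every state below level $T$,
\begin{equation}\label{eq:structure}
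\sum_ay^{\alpha_{s,a}(\theta)}=\nu_*(y)+\chi(s)\,\omega(y),\qquad\Pr[\chi(s')=1\mid s,a]=\frac{\alpha_{s,a}(\theta)}M .
\end{equation}
In particular, a true state has exactly one action of value $M$. All other actions, at true and false states alike, have value at most $M'$. Every state below level $T$ has an action of value $0$.

\paragraph{Features.}
Fix a basis of $\cV$. At level $h<T$, the feature vector of $(s,a)$ contains a coordinate equal to $1$ and the coefficients of $\alpha_{s,a}$, in a block reserved for that level. Two more coordinates are $\one_\top$ and $\one_\bot$. These features do not depend on $\theta$, and
\begin{equation}\label{eq:dimension}
d\le T(\dim\cV+1)+2 .
\end{equation}
We normalize them as in Proposition~\ref{prop:sufficient}.

\begin{lemma}\label{lem:complete}
In every $\cM_\theta$, the space $\cF$ has a complete subspace of dimension at most $2T+2$.
\end{lemma}

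\begin{proof}
Let $\one_h$ be the indicator of level $h$. Let $\cU_\theta$ be spanned by $\one_\top$, $\one_\bot$, and the functions $\one_h(s)$ and $\one_h(s)\alpha_{s,a}(\theta)$ for $h<T$. Evaluation at $\theta$ is linear on $\cV$, so $\cU_\theta\subseteq\cF$. It contains the rewards and the constants.

Take $f\in\cU_\theta$ and $\beta\ge0$. By the first identity in \eqref{eq:structure}, the multiset of values $f(s,\cdot)$ depends only on the level and the truth value of $s$. The same holds at level $T$. Since $\Sm_\beta$ is symmetric in the actions, $(\Sm_\beta f)(s)=V_{h,\chi(s)}$ for some numbers $V_{h,0}$ and $V_{h,1}$. By the second identity, at level $h<T$,
\[
(P\,\Sm_\beta f)(s,a)=V_{h+1,0}+\frac{\alpha_{s,a}(\theta)}M\,(V_{h+1,1}-V_{h+1,0}).
\]
At each absorbing state, $P\,\Sm_\beta f$ is constant in the action. Thus $P\,\Sm_\beta f\in\cU_\theta$.
\end{proof}

With Proposition~\ref{prop:sufficient}, this gives the realizability assertions of Theorem~\ref{thm:lower}.

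\subsection{What Trajectories Reveal}

Let $a_\theta$ be the action of value $M$ at $s_0$ in $\cM_\theta$. Suppose that no action equals $a_\theta$ for more than a fraction $\iota$ of the secrets. Let $\sigma$ bound the probability, under any adaptive choice of actions, that an episode draws $T$ open successors.

\begin{lemma}\label{lem:information}
Let $\theta$ be uniform on $\Theta$. A learner with trajectory access and at most $E$ episodes returns a policy whose first action is $a_\theta$ with probability at least $1/8$ only on an event of probability at most
\[
E\Big(\sigma+\frac1{|\Theta|}\Big)+8\iota .
\]
\end{lemma}

\begin{proof}
Define a reference MOMDP with the same successor rules. It treats every closed singleton as false, and also every open successor drawn for level $T$. It does not depend on $\theta$.

Run the learner in the reference MOMDP and in $\cM_\theta$ with common randomness. The runs agree unless the reference run draws $T$ open successors in some episode, or draws the closed singleton $\{\theta\}$. The first event has probability at most $E\sigma$. An episode draws at most one closed singleton, because it then enters the settled states. The reference run is independent of $\theta$, so the second event has probability at most $E/|\Theta|$.

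The policy returned in the reference run is also independent of $\theta$. Its probability of playing $a_\theta$ first has mean at most $\iota$. Markov's inequality gives the last term.
\end{proof}

\subsection{Proof of Part (a)}

Choose a prime $q$ with $16k^2\le q\le32k^2$. Let $\Theta$ be the set of $q^k$ polynomials over $\mathbb F_q$ of degree less than $k$. Let $\cV$ be spanned by the $q^2$ indicators $\one[\theta(i)=x]$, for $i,x\in\mathbb F_q$. Take
\[
T=k,\qquad\tau=1,\qquad b=q,\qquad M'=kq,\qquad M=q^2,\qquad W=q^k .
\]
Every subset $F\subseteq\Theta$ is an open claim. It has one peak for each $v\in F$, namely
\[
\alpha_v(\theta)=q\sum_{i\in\mathbb F_q}\one[\theta(i)=v(i)].
\]
This is a sum of $M$ terms. It equals $M$ at $\theta=v$. Elsewhere it is at most $(k-1)q$, because distinct polynomials in $\Theta$ agree at fewer than $k$ points. So (C1) holds.

All peaks and fillers use the threshold rule. For $t\le M'$, the successor is declared open. For $t>M'$, it is empty or a singleton and is declared closed. Hence (C2) holds, and
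\[
\sigma\le(M'/M)^k\le(16k)^{-k},\qquad\iota=q^{-k}.
\]
By \eqref{eq:dimension}, $d=O(k^5)$. Also $\log|\cA|=O(M+k\log q)=O(k^4)$.

Use the reward vector $(\one_\top,\one_\bot)$ and $H=2k$, so that $\gamma^k\ge1/2$. A policy that reaches $\top$ with probability $p_\top$ has return $\gamma^kH(p_\top,1-p_\top)$. One can take the actions of value $M$ until the last step, and then randomize evenly between the values $M$ and $0$. Thus $\OPT=\gamma^kH/2$.

Suppose a policy plays $a_\theta$ first with probability less than $1/8$. After any other first action, reaching $\top$ requires an action of value at most $M'$ to produce a true state at some step. Therefore
\[
p_\top\le\frac18+\frac{kM'}M\le\frac3{16}.
\]
The policy falls short of $\OPT$ by at least $\frac5{16}\gamma^kH>H/8$.

By Lemma~\ref{lem:information} with $E=k^k$, the probability of returning an $H/8$-solution, averaged over $\theta$, is at most $2\cdot16^{-k}+8q^{-k}<1/10$. The bound therefore holds for some $\theta$. \qed

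\subsection{Proof of Part (b)}

In part (a), one action guesses the whole secret. We now spread the guess over $p$ steps, so that menus are much smaller than $\Theta$. Fix an integer $p\ge2$ with $p>14c$, and set
\[
k=p^3,\quad n=k^2,\quad\ell=p^2,\quad\tau=\ell+1,\quad b=n+1,\quad M=bn^\ell,\quad M'=(b-1)n^\ell .
\]
Let $q>n$ be a prime, which will tend to infinity while $p$ stays fixed. Constants in $O_p(\cdot)$ depend only on $p$.

Take $\Theta=\mathbb F_q^k$, and divide its coordinates into $p$ blocks of length $p^2$. Let $\theta^{[j]}$ denote the first $j$ blocks, viewed as the coefficients of a polynomial of degree less than $k$. The \emph{atoms} are the constant function $1$ and the indicators
\[
\one[\theta^{[j]}(i)=x],\qquad1\le j\le p,\quad1\le i\le n,\quad x\in\mathbb F_q .
\]
A \emph{literal} is an atom or one minus an atom. Let $\cV$ be spanned by the products of at most $\tau$ atoms, so that $\dim\cV\le(pnq+1)^\tau$. There are two types of open claim.

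\paragraph{Prefix claims.}
A prefix claim $(G,u)$ consists of a literal $G$ and a string $u$ of $j$ blocks, where $0\le j<p$. It names the set $\{G=1,\ \theta^{[j]}=u\}$. The initial claim has $G=1$ and $j=0$. For each extension $u'$ of $u$ by one block, there is a peak
\[
\alpha(\theta)=b\,G(\theta)\Big(\sum_{i=1}^n\one[\theta^{[j+1]}(i)=u'(i)]\Big)^\ell .
\]
This is a sum of $M$ terms in $b$ literals. It equals $M$ exactly on $\{G=1,\ \theta^{[j+1]}=u'\}$, and elsewhere it is at most $bk^\ell\le M'$. These sets partition the claim.

The peak uses the threshold rule. For $t\le bk^\ell$, the successor is a Boolean function of its $b$ literals. We declare it a table claim, as defined next. For $t>bk^\ell$, the successor is $\{\alpha=M\}$. If $j+1<p$, we declare it the prefix claim $(G,u')$. If $j+1=p$, it is empty or a singleton, and we declare it closed.

\paragraph{Table claims.}
A table claim consists of $b$ literals $g_1,\dots,g_b$ and a set $Z\subseteq\{0,1\}^b$. It names $\{\theta:(g_1(\theta),\dots,g_b(\theta))\in Z\}$. For each $x\in Z$, there is a peak
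\[
\alpha(\theta)=n^\ell\sum_{i=1}^b\one[g_i(\theta)=x_i].
\]
This is a sum of $M$ terms. It equals $M$ when all $b$ values match, and is at most $M'$ otherwise. Its successor is the prefix claim with empty prefix and literal $\one[g_i=x_i]$, for a uniformly random $i$. This successor is true with probability $\alpha(\theta)/M$.

\paragraph{Fillers.}
A filler $t_0+e_1+\dots+e_j$ of either type of peak uses the threshold rule. For $t_0<t\le t_0+j$, its successor is declared a table claim on the $b$ literals of that peak. For all other $t$, it is $\Theta$ or $\emptyset$ and is declared closed.

Conditions (C1) and (C2) now hold, with $W=\max\{q^{p^2},2^b\}$. We also have $\iota=q^{-p^2}$.

\paragraph{The probability of staying open.}
Whatever action is taken, the successor is a table claim with probability at most
\[
\frac{\max\{bk^\ell,b\}}M=\Big(\frac kn\Big)^\ell=p^{-3p^2}.
\]
Among consecutive successors that are prefix claims, the prefix length increases strictly within $\{0,\dots,p-1\}$. So any $p+1$ consecutive open successors include a table claim. Conditionally on the past, the next $p+1$ successors are therefore all open with probability at most $(p+1)p^{-3p^2}\le p^{-2p^2}$.

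Let $R$ be the largest integer with $b^{(p+1)R}\le q^{p^2}$, and take $T=(p+1)R$. Since $b\le p^7$, we have $b^T\le p^{14pR}$. By maximality, $b^T>q^{p^2}/b^{p+1}$. Hence
\begin{equation}\label{eq:sigma}
\sigma\le p^{-2p^2R}\le(b^T)^{-p/7}=O_p\big(q^{-p^3/7}\big).
\end{equation}

\paragraph{The cost of a wrong first action.}
Use the single reward $\one_\top$ and $H=4b^T$. Then $\gamma^T\ge1-T/H\ge3/4$. Always taking the action of value $M$ reaches $\top$ surely, so $\OPT=\gamma^TH$.

An action of value at most $M'$ leads to a false state with probability at least $1-M'/M=1/b$, and false states have only such actions. After a first action other than $a_\theta$, every policy therefore reaches $\bot$ with probability at least $b^{-T}$. A policy that plays $a_\theta$ first with probability less than $1/8$ falls short of $\OPT$ by at least
\[
\frac78\,b^{-T}\gamma^TH\ge\frac{21}8>1 .
\]

\paragraph{Sizes.}
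Put $N=q^{2p^2}$. We have
\[
H\le4q^{p^2},\qquad|\cA|=O_p(q^{p^2}),\qquad d=O_p(q^{p^2+1}\log q).
\]
All three are at most $N$ for large $q$. By \eqref{eq:sigma} and Lemma~\ref{lem:information}, a learner with at most $N^c$ episodes returns a $1$-solution with average probability at most
\[
N^c\big(O_p(N^{-p/14})+N^{-p/2}\big)+8N^{-1/2}.
\]
Since $p>14c$, this tends to zero as $q\to\infty$. For every large prime $q$, the probability is thus at most $1/10$ on some member of the family. \qed

\section{Limitations, Future Work, and Discussion}\label{app:limits}

First, the exponential bound in Theorem~\ref{thm:lower}(a) uses exponentially many actions. It separates the two access models in the number of queries, and not in running time. Part (b) also counts $|\cA|$ as a parameter, so the algorithm with resets runs in polynomial time there, but the lower bound we prove is only superpolynomial. We do not know whether trajectory access suffices when the number of actions is a fixed constant.

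Second, our hard instances make action values linear. They do not supply low-dimensional features for state values. When both optimal action values and optimal state values are linear in known features, episodic online learning is statistically tractable \citep{du21}. The state-based gradient network of \citet{park26} is therefore a plausible source of the extra structure that Theorem~\ref{thm:lower} shows to be necessary.

Third, Algorithm~\ref{alg} uses Monte Carlo targets, and the final output is a mixture. It does not establish convergence of bootstrapped off-policy updates. We have not optimized its powers of $d$ and $H$.

\end{document}
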